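# Confinement of Torque-Limited Euler–Lagrange Systems without Inertia Bounds: A One-Third Threshold for Continuous Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Torque-limited controllers that confine an unknown Euler–Lagrange system to a moving zone are usually certified using bounds on its inertia and Coriolis terms. We study what remains possible when no such bounds are known. The system is fully actuated, starts at rest and has an arbitrary smooth inertia matrix. Its state is measured exactly, and gravity and disturbances together use at most a known fraction $\theta\in(0,1)$ of each torque limit.

With two or more degrees of freedom, controllers that are defined and continuous on all measured histories have a threshold at $\theta=1/3$. Above it, none can guarantee both to leave a neighborhood of the initial point and to avoid an open obstacle, however distant. Below it, a reach-avoid task in a bounded workspace is solvable, up to borderline cases, exactly when some path to the goal has clearance at least $2\theta/(1-\theta)$ times the distance already travelled, in a torque-weighted $\ell_1$ norm. A saturated PD law attains this bound.

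In contrast, a stop-and-go relay controller with ideal sliding follows any Lipschitz path within any radius, for every $\theta<1$. For a point mass in an axis-aligned corridor, its worst-case asymptotic speed is within a factor of 7 of the best achievable by any controller that is safe for all inertias.

## 1 Introduction

Symbolic control turns temporal logic tasks into provably correct controllers, but it normally needs a model. Das, Sawarkar and Jagtap [1] relax this need for Euler–Lagrange (EL) systems. They plan for a single integrator and keep the real system in a ball around it, called a Virtual Confinement Zone (VCZ). Their feedback law contains no model. Its feasibility conditions, which link the radius and speed of the VCZ to the torque limit, do require numerical bounds on the inertia and Coriolis terms.

Related methods make similar compromises. Prescribed performance designs with limited input use known bounds on the drift and input gain [2], [3]. Input-constrained funnel control needs no such bounds, but widens the funnel under saturation [4]. The safe controller of [5] uses only an upper bound on the inertia, but has no torque limit. Pyatnitskii showed that bounded relay feedback can impose a sufficiently gentle motion on an unmodelled mechanism [6], and Anan'evskii achieved point-to-point transfer with unknown inertia and bounded force [7]. None of these results says which safety tasks are achievable with limited torque and no inertia bounds.

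The VCZ setting makes this question natural. A temporal logic task has no deadline, so the zone can wait for the system. One might expect that moving slowly enough replaces all knowledge of the inertia. The difficulty is that a slow system may still carry a large kinetic energy. Our contributions are as follows.

1. In Section 3, we give a closed-form continuous controller for load ratios $\theta<1/3$. Its VCZ radius grows at the rate $\kappa=2\theta/(1-\theta)$ per unit of distance travelled.
2. In Section 4, we prove that this rate and the threshold $1/3$ are optimal among everywhere-defined continuous controllers, for two or more degrees of freedom. This holds even if a lower bound on the inertia is known. It determines the winning domain up to borderline cases.
3. In Section 5, we give a relay controller that maintains any fixed radius for every $\theta<1$. We also prove a speed limit for all controllers that are safe without inertia bounds. The relay controller matches it within a factor of 7 for a point mass in an axis-aligned corridor.
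4. In Section 6, we compute the consequences for a manipulator task from [1] and for patrolling.

Several ingredients are classical. The continuous law smooths the twisting controller, whose usual gain conditions already give $\theta<1/3$ as a sufficient condition [8], [9]. Slowing a reference to respect constraints is the idea behind reference governors [10], and the sliding argument is that of [6]. Indistinguishable models are a standard source of lower bounds; see [11] for safe adaptation. Our way of hiding energy in the inertia is related to the Jacobi–Maupertuis principle [12]. To our knowledge, the necessity of $1/3$, the description of the winning domain, and the confinement and speed results without inertia bounds are new.

## 2 Preliminaries and Problem Formulation

### 2.1 Notation

We write $\|\cdot\|$, $|\cdot|$ and $\|\cdot\|_\infty$ for the $\ell_1$, Euclidean and maximum norms. Distances, lengths and Lipschitz constants refer to $\|\cdot\|$. The identity matrix is $\mathbb I_n$. The maps $\operatorname{sat}$ (clipping to $[-1,1]$), $\operatorname{sgn}$ and $\operatorname{Sgn}$ act componentwise. The last is the set-valued sign, with $\operatorname{Sgn}(0)=[-1,1]$.

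### 2.2 System Definition

Consider the fully actuated EL system
$$\mathcal L_M[x]:=\frac{d}{dt}\big(M(x)\dot x\big)-\frac12\nabla_x\big(\dot x^\top M(x)\dot x\big)=M(x)\ddot x+V(x,\dot x)=\tau+w,\tag{1}$$
with $x(0)=x_0\in\mathbb R^n$ and $\dot x(0)=0$. The *load* $w=d-G(x)$ collects the disturbance and gravity. If the torque limits are $\bar\tau_i$, we use $\bar\tau_ix_i$ as coordinates. This preserves (1) and turns the input constraint into $\|\tau\|_\infty\le1$.

**Assumption 1.** The inertia $M$ belongs to the class $\mathcal M$ of smooth, symmetric, uniformly positive definite matrix functions that are bounded and have bounded first derivatives. None of these bounds is known.

**Assumption 2.** The load is measurable and $\|w(t)\|_\infty\le\theta$, for a known $\theta\in(0,1)$.

For $\mu>0$, let $\mathcal M_\mu$ consist of those $M\in\mathcal M$ with $\inf_x\lambda_{\min}(M(x))>\mu$. The kinetic energy $E=\frac12\dot x^\top M\dot x$ satisfies
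$$\dot E=(\tau+w)\cdot\dot x.\tag{2}$$
In particular, solutions cannot escape in finite time.

### 2.3 Problem Formulation and Schematic of Solution

A *history* is a $C^1$ curve $\gamma:[0,T]\to\mathbb R^n$ that starts at rest at $x_0$.

**Definition 2.1 (Controller).** A controller assigns to each history $\gamma$ a set $K[\gamma]$ of measurable torque signals with $\|\tau\|_\infty\le1$. It is causal: restricting a signal in $K[\gamma]$ to $[0,t]$ gives a signal in $K[\gamma|_{[0,t]}]$.

A *run* of $M$ is a solution of (1) with an admissible load and with $\tau\in K[x]$ on every finite interval. We require that the initial state and every finite run can be continued to $[0,\infty)$ under every admissible load signal. The controller *enforces* a specification on a class of inertias if all infinite runs of all its members satisfy that specification.

**Definition 2.2 (Continuous controller).** A controller is continuous if $K[\gamma]$ is a single continuous function for every history and, for each $T$, the map $\gamma\mapsto K[\gamma]$ is continuous from $C^1$ to $C^0$.

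This covers the confinement law of [1]. It also covers time-varying, delayed and adaptive laws, provided they have a continuous output and their internal state exists for all histories and depends continuously on them.

Our basic task is $\phi=\Diamond\mathcal G\wedge\Box S$. Here $\Diamond$ and $\Box$ mean *eventually* and *always*, and the goal $\mathcal G$ and the safe set $S\neq\mathbb R^n$ are closed. The *clearance* of a point is $c(y)=\operatorname{dist}(y,\mathbb R^n\setminus S)$. Throughout,
$$\kappa=\frac{2\theta}{1-\theta},\qquad\text{so that }\kappa<1\iff\theta<\tfrac13.$$

**Definition 2.3 (John path).** A $\kappa$-John path is a 1-Lipschitz map $\xi:[0,L]\to\mathbb R^n$ with $\xi(0)=x_0$ and $\kappa s\le c(\xi(s))$ for all $s$. It is *strict* if the inequality is strict on $[0,L]$.

This is the cone condition that defines John domains [13]. It enters for the following reason.

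(i) A load that opposes the motion cannot be distinguished from a load that assists a suitably heavier system. Each unit of travel can therefore hide $2\theta$ units of energy.

(ii) Full braking is only guaranteed to remove $1-\theta$ units of energy per unit of travel. A trip of length $s$ thus needs clearance $\kappa s$. If $\kappa>1$, the hidden energy can carry the system back to its start with some left over.

(iii) An exact stop proves that $E=0$. A relay can force exact stops, and so it escapes both restrictions.

**Example 1.** A planar robot starts at the origin of the corridor $S=\{|x_2|\le\lambda\}$ and must reach $\mathcal G=\{x_1\ge L\}$, where $L>0$. We take $\theta=0.2$, so $\kappa=0.5$. ∎

## 3 Continuous Control with a Growing VCZ

Let $\theta<1/3$, and let $\xi:[0,L]\to\mathbb R^n$ be 1-Lipschitz with $\xi(0)=x_0$. Choose $0<\beta<1-3\theta$ and $r>0$, and put $k=(1+\theta+\beta)/2$. With the tracking error $z=x-\xi(s)$, the controller is
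$$\begin{aligned}
\tau&=-k\operatorname{sat}(z/r)-(1-k)\operatorname{sat}\big(\dot x/(re^{-t})\big),\\
\dot\sigma&=\max\{0,\,1-\|z\|_\infty/(2r)\},\qquad\sigma(0)=0,\qquad s=\min\{\sigma,L\}.
\end{aligned}\tag{3}$$
The VCZ center $\xi(s)$ moves only while the system is near it. The equation for $\sigma$ is globally Lipschitz, so (3) is a continuous controller.

**Theorem 3.1.** *Let $\theta<1/3$ and $\varepsilon=2\beta L+6nr$. On every run of every $M\in\mathcal M$ under (3),*
$$\|x(t)-\xi(s(t))\|\le\kappa s(t)+\varepsilon\qquad\text{for all }t\ge0.$$
*Moreover, $s$ reaches $L$ in finite time, and $x(t)$ converges to a point within $\varepsilon$ of $\xi(L)$.*

**Proof.** See Appendix A. ∎

**Example 1 (continued).** If $L<2\lambda$, follow the axis of the corridor to a point slightly beyond $L$. For small $\beta$ and $r$, the controller (3) completes the task for every inertia. ∎

## 4 Limits of Continuous Control

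In this section $n\ge2$, $\mu>0$, and $K$ is a continuous controller.

### 4.1 Realizing a Prescribed Motion

We first fix a short initial motion. The value $\tau_0=K[\gamma](0)$ is the same for all histories, since each is a $C^1$ limit of histories that initially rest. Choose $F_0\ne0$ with $\|F_0-\tau_0\|_\infty<\theta$, and let $\gamma_0(t)=x_0+F_0t^2/(4\mu)$.

For every small $t_0>0$, the load $w_0=F_0-K[\gamma_0]$ satisfies $\|w_0\|_\infty<\theta$ on $[0,t_0]$. Hence $(\gamma_0,w_0)$ is a run of $2\mu\mathbb I_n$ on this interval. We call it the *initial arc*.

A *scenario* is a pair $(\gamma,w)$, consisting of a history and an admissible load, that extends the initial arc. It need not solve any equation. Its *formal energy* and *reserve* are
$$H(t)=\int_0^t(K[\gamma]+w)\cdot\dot\gamma,\qquad D(t)=\int_{t_0}^t\big(\theta\|\dot\gamma\|-w\cdot\dot\gamma\big).$$
The reserve is the extra work that the most helpful load would have done along the same motion. A *good run* is a scenario that is a run of some $M\in\mathcal M_\mu$ and has $D(t)>0$ for all $t>t_0$. On a good run, $H=E$.

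**Lemma 4.1 (Realization).** *Let $(\gamma,w)$ be a scenario on $[0,T]$ with $H>\frac\mu2|\dot\gamma|^2$ on $[t_0,T]$. Then $(\gamma,w)$ is a limit in $C^1\times L^1$ of good runs.*

**Proof.** See Appendix B. ∎

Thus, up to small errors, the energy balance is the only restriction on how an unknown EL system can move. In particular, the reserve can be spent on motion that the controller cannot prevent.

**Lemma 4.2 (Spending the reserve).** *Let $x$ be a good run on $[0,T]$, and let $y\in\mathbb R^n$ satisfy*
$$R:=D(T)-(1-\theta)\|y-x(T)\|>0.$$
*For every $\varepsilon>0$ there is a good run that ends within $\varepsilon$ of $y$, has final reserve greater than $R-\varepsilon$, and stays within $\varepsilon$ of $x([0,T])\cup[x(T),y]$.*

**Proof.** See Appendix C. ∎

### 4.2 The Winning Domain

**Theorem 4.3.** *Let $n\ge2$ and $\mu>0$. Suppose that a continuous controller enforces $\Box S$ on $\mathcal M_\mu$.*

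*(a) For every $\varepsilon>0$, some infinite run of the constant inertia $2\mu\mathbb I_n$ satisfies*
$$\kappa\int_0^t\|\dot x\|\le c(x(t))+\varepsilon\qquad\text{for all }t\ge0.$$

*(b) If the controller also enforces $\Diamond\mathcal G$ on $\mathcal M_\mu$, and $x_0\notin\mathcal G$, then $\theta\le1/3$.*

**Proof.** See Appendix C. ∎

**Corollary 4.4.** *Let $n\ge2$ and $x_0\notin\mathcal G$, and suppose that the clearance $c$ is bounded.*

*(i) If $\theta<1/3$ and a strict $\kappa$-John path ends in the interior of $\mathcal G$, then (3) enforces $\phi$ on $\mathcal M$ for small $\beta$ and $r$.*

*(ii) If $\theta>1/3$, or if no $\kappa$-John path ends in $\mathcal G$, then no continuous controller enforces $\phi$ on any class $\mathcal M_\mu$.*

**Proof.** Part (i) follows from Theorem 3.1. For (ii), suppose that $\phi$ is enforced. Theorem 4.3(b) gives $\theta\le1/3$.

Stop the runs of Theorem 4.3(a) when they reach $\mathcal G$, and parametrize them by length. Their lengths are at most $(\sup c+\varepsilon)/\kappa$. As $\varepsilon\to0$, the Arzelà–Ascoli theorem gives a $\kappa$-John path ending in $\mathcal G$. ∎

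**Example 1 (continued).** If $L>2\lambda$, every continuous controller fails for some inertia. If the load ratio is raised to $0.34$, every continuous controller fails for every $L>0$, however wide the corridor is. ∎

## 5 Stop-and-Go Control for a Fixed VCZ

### 5.1 Controller Design

Let $\theta\in(0,1)$ and $\lambda>0$ be arbitrary. Let $\xi:[0,\infty)\to\mathbb R^n$ be 1-Lipschitz with $\xi(0)=x_0$. Put
$$\Delta=\frac{(1-\theta)\lambda}{3+\theta},\qquad p_j=\xi(j\Delta).$$
The system visits the waypoints $p_1,p_2,\dots$ by *hops*.

**Stage I: one hop.** Suppose the system is at rest at $y$ at time $t_h$, with current waypoint $p$ and planned duration $P$. Let $y^+$ be the point of the segment $[y,p]$ whose distance from $y$ is
$$\ell=\min\Big\{\|p-y\|,\ \frac{1-\theta}{2(1+\theta)}\big(\lambda-\|p-y\|\big)\Big\}\le\Delta.$$
Apply
$$\tau\in-\operatorname{Sgn}(\dot x-v_r),\qquad v_r(t)=\frac{4(y^+-y)}{P^2}\max\big\{0,\min\{t-t_h,\ t_h+P-t\}\big\}.\tag{4}$$
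The hop ends at the first time $t\ge t_h+P$ with $\dot x(t)=0$. It is a *hit* if it ends at $y^+$ at time $t_h+P$, and a *miss* otherwise. If it ends at $p$, the next waypoint becomes current.

**Stage II: choice of duration.** Up to and including the first miss, the $i$-th hop uses $P=1/i$. Each miss multiplies $P$ by $\sqrt2$. After the first miss, hits leave $P$ unchanged.

The VCZ center is $\xi(s(t))$. The parameter $s$ rises linearly from $(j-1)\Delta$ to $j\Delta$ during the planned duration of the first hop toward $p_j$. It then waits until a hop ends at $p_j$.

For the analysis only, let $\bar m=\sup_x\max_{i,j}|M_{ij}(x)|$, and let $\bar V$ be the least constant with $\|V(x,v)\|_\infty\le\bar V\|v\|^2$.

**Theorem 5.1.** *Let $\theta\in(0,1)$. On every run of every $M\in\mathcal M$ under the stop-and-go controller, $\|x(t)-\xi(s(t))\|<\lambda$ for all $t\ge0$. There are finitely many misses, and*
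$$\liminf_{t\to\infty}\frac{s(t)}t\ \ge\ (1-\theta)\sqrt{\frac{\lambda}{8(3+\theta)(\bar m+\bar V\lambda)}}.\tag{5}$$

**Proof.** See Appendix D. ∎

As in [1] and [14], let $\varphi_\lambda$ be obtained from a formula $\varphi$ by shrinking each of its regions by $\lambda$. Avoiding an obstacle is expressed as staying in its complement.

**Corollary 5.2.** *Let $\varphi$ be built from regions using $\wedge$, $\vee$, until, $\Diamond$ and $\Box$. If $\xi\models\varphi_\lambda$, the stop-and-go controller enforces $\varphi$ on $\mathcal M$.*

**Proof.** We show by induction on subformulas that if $\xi$ satisfies the shrunken subformula at $s(t)$, then $x$ satisfies the original one at $t$. For regions, this is confinement. The Boolean steps are immediate.

The temporal steps hold because $s$ is continuous, nondecreasing and onto $[0,\infty)$. For *until*, take the first time from $t$ onward at which $s$ equals the witnessing parameter. ∎

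The symbolic planner of [1] can therefore be used unchanged, after rescaling its time variable. No condition relating $\lambda$ to the inertia is needed.

### 5.2 Efficiency vs Conservativeness

In [1, Section 5.3], the speed of the most efficient VCZ is proportional to $\sqrt\lambda$, with a constant computed from the known bounds. For small $\lambda$, (5) has the same order and uses no bounds. This order cannot be improved by any controller, continuous or not.

**Theorem 5.3.** *Let $n\ge2$ and $x_0=0$. Suppose that a controller enforces $\Box\{|x_2|\le\lambda\}$ on $\mathcal M$. Then for every $m>0$, some run of $M=m\mathbb I_n$ satisfies*
$$x_1(t)\le(1-\theta)\sqrt{\frac{2\lambda}{(1+\theta)m}}\;t\qquad\text{for all }t\ge0.\tag{6}$$
*If one controller enforces this specification for every $\theta<1$, then $x_1\le0$ on all unloaded runs of $m\mathbb I_n$.*

**Proof.** See Appendix E. ∎

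For $M=m\mathbb I_n$ we have $\bar m=m$ and $\bar V=0$. The ratio of the speeds in (6) and (5) is then $4\sqrt{(3+\theta)/(1+\theta)}<7$. The last statement of the theorem shows that the load margin, unlike the inertia bounds, must be known.

**Example 1 (continued).** Hops of length $\lambda/4$ complete the task for every $L$. For a point mass, their asymptotic speed is at least $0.158\sqrt{\lambda/m}$. No controller that is safe on $\mathcal M$ can guarantee more than $1.033\sqrt{\lambda/m}$. ∎

## 6 Case Studies

### 6.1 Two-Link Manipulator

Take the goal $\mathcal G=[0.7,0.8]\times[-0.8,-0.7]$ from [1, Section 6.1], with equal torque limits. We start at $x_0=0$, add the joint limits $S=[-1,1]^2$, and give the controller no information about the inertia.

Every path to $\mathcal G$ has length at least $1.4$ and final clearance at most $0.3$. Along the diagonal, the clearance is $1-s/2$. By Corollary 4.4, a continuous controller exists if $\kappa<3/14$ and does not exist if $\kappa>3/14$. The critical load is therefore $\theta=3/31$, about $9.7\%$ of the torque limit. The stop-and-go controller succeeds for every $\theta<1$.

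### 6.2 Patrolling

Let $n\ge2$, and consider $\Box\Diamond\mathcal G_1\wedge\Box\Diamond\mathcal G_2\wedge\Box S$, with disjoint compact goals and bounded $S$. This task requires a path of infinite length, while the run in Theorem 4.3(a) has finite length. Hence no continuous controller enforces it on $\mathcal M_\mu$, for any $\theta>0$.

Corollary 5.2 enforces it on $\mathcal M$ for every $\theta<1$, provided $x_0$ and interior points of both goals lie in one component of the interior of $S$.

### 6.3 Comparison and Discussion

| Method | Torque limit | Inertia or input-gain bounds | Position guarantee |
|---|---|---|---|
| [1], [2], [3] | yes | required | prescribed tube |
| [4] | yes | none | funnel widens under saturation |
| [5] | no | upper inertia bound | prescribed safe set |
| Theorem 3.1 (continuous, $\theta<1/3$) | yes | none | radius $\kappa s+\varepsilon$ |
| Theorem 5.1 (relay, $\theta<1$) | yes | none | any fixed radius |

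The last two rows prescribe the path but not its timing, and they assume a start from rest. The negative results do not conflict with [1]. They show that its continuous controller cannot be made independent of prior bounds by any retuning.

## 7 Limitations and Future Work

First, Corollary 4.4 leaves open the case $\theta=1/3$, and the borderline tasks for which a John path exists but no strict one ends in the interior of the goal. The negative results do not cover $n=1$. Section 4 also excludes barrier laws that have no continuous extension to all histories.

Second, the inertias in the counterexamples are smooth and constant outside a compact set, but need not come from a given linkage. A known parametric form of $M$ may allow more.

Third, the relay controller uses exact measurements and ideal sliding. Section 4 shows that no fixed continuous approximation of it works for all inertias. It would be useful to determine the optimal radius under sampling and noise when loose bounds are available.

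## 8 Conclusion

For fully actuated EL systems that start at rest with a known load margin, confinement with limited torque does not require inertia bounds. Stop-and-go relay control maintains any radius. With two or more degrees of freedom, continuous control needs a zone that widens at the rate $2\theta/(1-\theta)$. It cannot guarantee safe progress once the load may exceed one third of the torque limit.

# Appendix

## A Proof of Theorem 3.1

Let $U(z)=\sum_i\int_0^{z_i}\operatorname{sat}(\zeta/r)\,d\zeta$. Then $U\ge0$, $\|\nabla U\|_\infty\le1$, and $\|z\|-nr/2\le U(z)\le\|z\|$. Put $\alpha=1-k-\theta=(1-3\theta-\beta)/2>0$.

For scalar $v$ we have $v\operatorname{sat}(v/\rho)\ge|v|-\rho$. Hence (2) and (3) give
$$\dot E\le-k\nabla U\cdot\dot x-\alpha\|\dot x\|+nre^{-t},\qquad\dot U\le\nabla U\cdot\dot x+\dot s.$$
For every $b\ge0$, it follows that
$$\frac d{dt}(E+bU)\le-\big(\alpha-|b-k|\big)\|\dot x\|+b\dot s+nre^{-t}.\tag{7}$$
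Note that $k-\alpha=2\theta+\beta$ and $k+\alpha=1-\theta$.

**Stage I: Confinement.** Taking $b=2\theta+\beta$ in (7) gives
$$E(t)\le(2\theta+\beta)s(t)+nr.$$
If $\|z(t)\|_\infty\le2r$, the claimed bound is immediate. Otherwise, let $t'<t$ be the last time with $\|z(t')\|_\infty=2r$. Then $s$ is constant on $[t',t]$. Taking $b=1-\theta$ on this interval gives
$$(1-\theta)U(z(t))\le E(t')+2(1-\theta)nr+nr.$$
Since $1-\theta>2/3$,
$$\|z(t)\|\le\frac{(2\theta+\beta)s(t)+2nr}{1-\theta}+\frac52nr\le\kappa s(t)+\varepsilon.$$

**Stage II: Progress.** Taking $b=k$ gives $\alpha\int_0^\infty\|\dot x\|\le kL+nr$. Thus $x$ converges. Since $s$ is monotone and bounded, $z$ has a limit $z_\infty$. Also, $\dot x$ is bounded because $E$ is bounded.

Suppose $z_{\infty,i}>r$. Then eventually $\tau_i+w_i\le-k+(1-k)+\theta=-\beta$. By (1),
$$\frac d{dt}(M\dot x)_i=\tau_i+w_i+\frac12\dot x^\top(\partial_iM)\dot x.$$
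The last term is integrable, so the bounded quantity $(M\dot x)_i$ tends to $-\infty$, a contradiction. The case $z_{\infty,i}<-r$ is symmetric.

Hence $\|z_\infty\|_\infty\le r$, and $\liminf\dot\sigma\ge1/2$. Therefore $s$ reaches $L$, and $\|z_\infty\|\le nr\le\varepsilon$. ∎

## B Proof of Lemma 4.1

**Step 1: General position.** Approximate $\gamma$ in $C^1$ by a smooth curve $x$ that equals $\gamma_0$ on $[0,t_0]$ and has two further properties:

- $\dot x(t)\ne0$ and $x(t)\ne x_0$ for $t>0$.
- There are finitely many self-intersections. Each is passed exactly twice, with linearly independent velocities.

This is the density of immersions with normal crossings [15], and it uses $n\ge2$. Concretely, one removes the zeros of the velocity by Sard's theorem, replaces the curve after $t_0$ by a fine polygon with generic vertices, and rounds the corners.

By continuity and causality, $K[x]$ is uniformly close to $K[\gamma]$ and equals it on $[0,t_0]$. Choose a smooth $F$, equal to $F_0$ on $[0,t_0]$, such that $\tilde w=F-K[x]$ is close to $w$ in $L^1$ and satisfies $\|\tilde w\|_\infty<\theta$ everywhere. To obtain $F$, add a smooth uniform approximation of $K[x]$ to a mollification of a slightly scaled-down $w$. Then join the result to $F_0$ by a convex combination just after $t_0$.

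The function $\tilde H(t)=\int_0^tF\cdot\dot x$ is uniformly close to $H$. So for some $\nu\in(\mu,2\mu)$ we have $\tilde H>\frac\nu2|\dot x|^2$ on $[t_0,T]$. The reserve of $(x,\tilde w)$ is positive after $t_0$. It remains to find $M\in\mathcal M_\mu$ with $\mathcal L_M[x]=F$.

**Step 2: A base inertia.** Take a ball about $x_0$ that misses $x([t_0,T])$. Choose a smooth $m:\mathbb R^n\to[\nu,2\mu]$ that equals $2\mu$ near $x_0$ and $\nu$ outside this ball. Put
$$f=F-\mathcal L_{m\mathbb I_n}[x],\qquad h=\tilde H-\tfrac12m(x)|\dot x|^2.$$
These functions are smooth, vanish on some interval $[0,2t_1]$ with $t_1>0$, and satisfy $\dot h=f\cdot\dot x$. Also $h\ge0$, since $\tilde H=\mu|\dot x|^2$ on $[0,t_0]$ and $m(x)=\nu$ afterwards. Extend $x$ and $F$ smoothly a little beyond $T$, keeping $h\ge0$.

**Step 3: Local time functions.** Fix $t_*\in[t_1,T]$. There is a smooth function $\psi$, defined near $x(t_*)$, with $\psi(x(t))=t$ for $t$ near $t_*$. If the curve passes this point at a second time $t_*'$, we can also make $\psi(x(t'))$ constant for $t'$ near $t_*'$. Indeed, apply the inverse function theorem to
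$$(t,t',y)\mapsto x(t)+x(t')-x(t_*'),\ \text{translated by }y,$$
where $y$ lies in a complement of the span of the two velocities. Let $\psi$ be the $t$-coordinate of the inverse. If there is no second passage, omit the terms in $t'$ and $t_*'$.

Shrink the domain $\Omega$ of $\psi$ so that it meets only these one or two branches of the curve. Choose a small open interval $I\ni t_*$, inside the first branch, with $x(\bar I)\subset\Omega$.

Finitely many such intervals $I_j$ cover $[t_1,T]$. Take nonnegative $\chi_j\in C_c^\infty(I_j)$ whose sum is $1$ near $[t_1,T]$, and set
$$g(t)=f(t)-h(t)\sum_j\dot\chi_j(t)\nabla\psi_j(x(t)).$$
Then $g\cdot\dot x=\dot h-h\sum_j\dot\chi_j=\dot h$ on $[0,T]$.

**Step 4: Correcting the inertia.** Let $\omega_j\in C_c^\infty(\Omega_j)$ take values in $[0,1]$ and equal $1$ near $x(\bar I_j)$. Define
$$a_j(y)=2\omega_j(y)\chi_j(\psi_j)\Big[h(\psi_j)-g(\psi_j)\cdot\big(y-x(\psi_j)\big)\Big],\qquad N_j=a_j\nabla\psi_j\nabla\psi_j^\top,$$
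where $\psi_j$ stands for $\psi_j(y)$. Extend $N_j$ by zero outside $\Omega_j$. Direct differentiation of the Lagrangian $\frac12a_j\dot\psi_j^2$ gives
$$\mathcal L_{N_j}[x]=\frac d{dt}\big(a_j\dot\psi_j\big)\nabla\psi_j-\frac12\dot\psi_j^2\,\nabla a_j.$$
On the second branch this vanishes, because $\dot\psi_j\equiv0$. On the first branch it vanishes outside $I_j$, because of the factor $\chi_j$.

For $t\in I_j$ we have $\dot\psi_j=1$ and $a_j=2\chi_jh$. Using $g\cdot\dot x=\dot h$, we also have
$$\nabla a_j=(2\dot\chi_jh+4\chi_j\dot h)\nabla\psi_j-2\chi_jg.$$
Therefore $\mathcal L_{N_j}[x]=\chi_jg+\dot\chi_jh\nabla\psi_j$. Summing over $j$ gives $f$ on $[t_1,T]$. On $[0,t_1]$, both the sum and $f$ vanish.

Since $\mathcal L_M$ is linear in $M$, the matrix $M=m\mathbb I_n+\sum_jN_j$ satisfies $\mathcal L_M[x]=F$.

Finally, $a_j\ge0$ on $x(\bar I_j)$. Supporting each $\omega_j$ in a thin enough neighborhood of this arc gives $\sum_jN_j\succeq-\frac{\nu-\mu}2\mathbb I_n$. As $M$ is constant outside a compact set, $M\in\mathcal M_\mu$. ∎

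## C Proofs of Lemma 4.2 and Theorem 4.3

**Proof of Lemma 4.2.** Fix a small $\delta\in(0,R/2)$. Extend $x$ to a history $\gamma$ that brakes to rest within a distance $\delta/2$ and then moves slowly and straight to $y$. The added length is at most $\|y-x(T)\|+\delta$. Since $\frac\mu2|\dot x(T)|^2\le E(T)$, we can keep $\frac\mu2|\dot\gamma|^2<E(T)+\delta$ on the added part.

Define $\alpha\in(0,1)$ by $(1-\alpha)D(T)=R-2\delta$. Use the load $(1-\alpha)w+\alpha\theta\operatorname{sgn}\dot x$ on $(t_0,T]$, and the load $\theta\operatorname{sgn}\dot\gamma$ afterwards. The final reserve of this scenario is $R-2\delta$.

On $[t_0,T]$ its formal energy is $E+\alpha D$. This exceeds $\frac\mu2|\dot x|^2$, because $M\in\mathcal M_\mu$ and $D>0$ wherever $\dot x=0$. After $T$ we have $\dot H\ge-(1-\theta)\|\dot\gamma\|$, so
$$H\ge E(T)+\alpha D(T)-(1-\theta)\big(\|y-x(T)\|+\delta\big)\ge E(T)+\delta.$$
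Lemma 4.1 therefore applies. The final reserve is continuous in $C^1\times L^1$, which completes the proof. ∎

**Proof of Theorem 4.3.** We first establish two facts.

*Safety bounds the reserve.* Every good run on $[0,T]$ satisfies
$$D(T)\le(1-\theta)\,c(x(T)).\tag{8}$$
Otherwise Lemma 4.2 applies to some $y\notin S$. Since $S$ is closed, it gives a run that leaves $S$.

*Friction builds up the reserve.* Any good run on $[0,T]$, including the initial arc, can be continued to $[0,\infty)$ with the same $M$ and the load
$$w=-\theta\operatorname{sat}\big(\dot x/(\delta e^{-t})\big),\qquad\delta>0.$$
To see this on a finite interval, map each history $\gamma$ that extends the run to the solution of (1) forced, after $T$, by $K[\gamma]$ and by this load evaluated on $\gamma$. The forcing is bounded, so (2) bounds the velocity and (1) bounds the acceleration. The map is thus continuous in $C^1$ with relatively compact range. Schauder's theorem gives a fixed point, and we repeat on successive intervals.

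Along the continuation $\dot D\ge\theta\|\dot x\|$, so the run remains good. For the initial arc this uses $\dot\gamma_0(t_0)\ne0$. Moreover,
$$D(t)\ge D(T)+2\theta\int_T^t\|\dot x\|-n\delta.\tag{9}$$

*(a)* Continue the initial arc in this way and combine (8) with (9). Taking $t_0$ and $\delta$ small proves the claim.

*(b)* Suppose $\theta>1/3$. Fix $r$ with $0<2r<\operatorname{dist}(x_0,\mathcal G)$. Put $q=(3\theta-1)r$ and $\varepsilon_j=2^{-j}q/8$, so that $\sum_{j\ge0}\varepsilon_j<r$. We construct good runs $x^j$ on intervals $[0,T_j]$ such that

- $x^j$ stays within $r+\varepsilon_0+\dots+\varepsilon_j$ of $x_0$;
- $x^j$ ends within $\varepsilon_j$ of $x_0$;
- the final reserve of $x^j$ is at least $jq/2$.

For $j=0$, take the initial arc with $t_0$ small.

Given $x^j$, continue it with the friction load, choosing $n\delta\le q/8$. The run has not yet visited $\mathcal G$, and it must do so. Hence there is a first time $t>T_j$ at which its distance from $x_0$ equals $r$. By (9),
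$$D(t)-(1-\theta)r\ \ge\ \frac{jq}2+2\theta(r-\varepsilon_j)-\frac q8-(1-\theta)r\ \ge\ \frac{jq}2+\frac{5q}8.$$
Lemma 4.2, with $y=x_0$ and $\varepsilon=\varepsilon_{j+1}$, now gives $x^{j+1}$.

The final reserves tend to infinity. But (8) bounds them by $c(x_0)+r$, which is finite because $S\ne\mathbb R^n$. This is a contradiction. ∎

## D Proof of Theorem 5.1

Within a hop, the closed loop is a differential inclusion that is measurable in time and upper semicontinuous in the state, with compact convex values. Solutions therefore exist [16]. The estimates below hold for all of them.

**Stage I: Confinement.** Write $\eta=\dot x-v_r$ and $x_r(t)=y+\int_{t_h}^tv_r$. The point $x_r$ moves from $y$ to $y^+$, and $\int\|v_r\|=\ell$. By (2) and (4),
$$\dot E\le-(1-\theta)\|\eta\|+(1+\theta)\|v_r\|.$$
Since the hop starts with $E=0$,
$$\|x-x_r\|\le\int\|\eta\|\le\frac{1+\theta}{1-\theta}\,\ell\le\frac{\lambda-\|p-y\|}2.\tag{10}$$
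Also $\|x_r-p\|\le\|y-p\|$. Thus a hop that starts at distance less than $\lambda$ from $p$ stays at distance less than $\lambda$ from $p$.

The center moves only during the first hop toward $p_j$. There $y=p_{j-1}$ and $\|p_j-y\|\le\Delta$, so $y^+=p_j$. Both $p_{j-1}$ and $p_j$ lie within $\Delta$ of $\xi(s)$, and by convexity so does $x_r$. Hence (10) gives
$$\|x-\xi(s)\|\le\frac{2\Delta}{1-\theta}=\frac{2\lambda}{3+\theta}<\lambda.$$

After time $t_h+P$ we have $\dot E\le-(1-\theta)\|\dot x\|\le-C\sqrt E$ for some $C>0$. So every hop ends. The durations have a divergent sum, so hops do not accumulate in finite time.

**Stage II: Progress.** Let $P_*^2=4\Delta(\bar m+\bar V\Delta)/(1-\theta)$. If $P\ge P_*$, then
$$\|M\dot v_r+V(x,v_r)\|_\infty\le\frac{4\Delta\bar m+4\Delta^2\bar V}{P^2}\le1-\theta.$$
For $W=\frac12\eta^\top M\eta$, we have
$$\dot W=\eta\cdot\big(\tau+w-M\dot v_r-V(x,v_r)\big)-\eta\cdot\big(V(x,\dot x)-V(x,v_r)\big)+\tfrac12\eta^\top\dot M\eta.$$
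The first term is nonpositive, since $\eta\cdot\tau=-\|\eta\|$. The other two are bounded by a constant times $W$ during the hop. As $W(t_h)=0$, Gronwall's inequality gives $\eta\equiv0$, and the hop is a hit.

Misses therefore occur only when $P<P_*$. Each multiplies $P$ by $\sqrt2$, so there are finitely many. Eventually $P<\sqrt2P_*$, and this also holds if no miss ever occurs.

After the last miss, the distance to the current waypoint decreases at every hop. Each hop either reaches it or covers a length bounded away from zero, so it is reached in finitely many hops. From then on, each hop advances $s$ by $\Delta$ in time $P$. Thus $\liminf s(t)/t\ge\Delta/(\sqrt2P_*)$, which implies (5). ∎

## E Proof of Theorem 5.3

Consider any run of a constant inertia $m'\mathbb I_n$. Let $t_*$ be a time with $x_1(t_*)=\max_{[0,t_*]}x_1$ and $v=\dot x_1(t_*)>0$. We claim that
$$\tfrac12m'v^2\le(1-\theta)\lambda.\tag{11}$$

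Otherwise, choose $\lambda'>\lambda$ with $\frac12m'v^2>(1-\theta)\lambda'$. Assume $x_2(t_*)\ge0$; the other case is symmetric. For small $\delta>0$, let $B$ be smooth and nondecreasing, equal to $0$ up to $x_1(t_*)$ and to $\lambda'$ from $x_1(t_*)+\delta$ onward. With $y=x_2-B(x_1)$, the kinetic energy
$$\frac{m'}2\Big(\dot x_1^2+\dot y^2+\sum_{i\ge3}\dot x_i^2\Big)$$
defines an inertia in $\mathcal M$. It agrees to first order with $m'\mathbb I_n$ along the past motion, so that motion is also a run of the new inertia.

Continue this run with $w_2=\theta$ and all other components of the load equal to zero. The equations of motion give
$$m'\ddot x_1=\tau_1+B'(x_1)(\tau_2+\theta),\qquad m'\ddot y=\tau_2+\theta.$$
While $\dot x_1>0$ and $x_1\le x_1(t_*)+\delta$, it follows that
$$\tfrac12m'\dot x_1^2\ge\tfrac12m'v^2-\delta-(1-\theta)\lambda'.$$
For small $\delta$, the right-hand side exceeds a positive constant independent of $\delta$. The strip is therefore crossed in time $O(\delta)$, during which $y$ changes by $O(\delta)$. At the exit, $x_2\ge\lambda'-O(\delta)>\lambda$. This contradicts safety and proves (11).

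The running maximum of $x_1$ is locally Lipschitz. At almost every time, its derivative is either zero or equal to $v$ at a time $t_*$ as above. Hence
$$x_1(t)\le t\sqrt{2(1-\theta)\lambda/m'}.$$
If this holds for every $\theta<1$ on one unloaded run, then $x_1\le0$ on that run. This proves the last statement of the theorem.

To obtain (6), take an unloaded run of $\frac m{1-\theta}\mathbb I_n$. The same pair $(x,\tau)$ is a run of $m\mathbb I_n$ with load $-\theta\tau$. It is also a run of $m'\mathbb I_n$ with load $\theta\tau$, where $m'=m\frac{1+\theta}{1-\theta}$. Substituting this $m'$ in the bound above gives (6). ∎
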